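# State Reconstruction from a Single Analytic Output for Chaotic Oscillators with Separated Multipliers

Claude

*Autonomous unpublished manuscript*

***Abstract*—** This paper asks whether the state of a chaotic oscillator can be divided among several outputs so that no single output reveals it. Consider an analytic map whose distinct periodic orbits share no multiplier, in a compact ergodic regime with invertible Jacobian and nonzero Lyapunov exponents. We prove that *every* piecewise analytic output that is not countably valued determines the state trajectory almost surely. The multiplier condition holds for almost every parameter of the Hénon map and of the forward-Euler Rössler oscillator. For the latter we also prove, with no assumption on exponents, that for almost every parameter and step size, every nonconstant polynomial output admits a rational deadbeat observer, valid for almost every initial state. In contrast, finite-valued measurable outputs can divide any invertible regime of positive entropy. All results assume exact, noise-free outputs.

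## I. Introduction

Let $U\subseteq\mathbb R^n$ be open, let $f:U\to\mathbb R^n$ be real analytic, and consider

$$x[k+1]=f(x[k]),\qquad y_i[k]=h_i(x[k]),\quad i\in\mathcal N:=\{1,\dots,N\}.\tag{1}$$

A typical case is the forward-Euler model of a continuous-time oscillator. Agent $i$ receives only $y_i$. We study whether the outputs can be chosen so that the agents have to cooperate in order to reconstruct the state.

### A. Motivating Example

Do and Lee [1] motivate their distributed observer by chaotic communication. A transmitter masks a message with the state of, for instance, the forward-Euler Rössler oscillator

$$f(x)=x+\alpha\,\mathrm{col}\big(-x_2-x_3,\;\;x_1+ax_2,\;\;b+x_3(x_1-c)\big).\tag{2}$$

A third party who knows the model and intercepts the output may recover the state. The remedy proposed in [1] is to give several receivers outputs that are "individually insufficient, but collectively sufficient." That paper solves a linear version of the resulting estimation problem and names the nonlinear setting as its goal.

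For linear plants, such outputs come from invariant subspaces. For a chaotic plant, it is not clear that they exist.

### B. Generic Observability

The theorems of Takens [2], Aeyels [3], and Sauer, Yorke and Casdagli [4] show that a *typical* output determines the state. An almost sure version is given in [5]. Navarrete and Viswanath [6] fix one output and perturb the plant instead. These results leave our problem open, because a designer chooses the outputs after the plant and deliberately picks exceptional ones.

Related rigidity results concern invariant varieties of coordinatewise polynomial maps [7], generic algebraic differential equations [8], invariant foliations of complex Hénon maps [9], and joinings of rational maps of one variable [10]. To our knowledge, they do not answer the following question: *does a chaotic oscillator such as (2) have any nontrivial analytic output that fails to reveal its state?*

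### C. Main Contribution

We give a condition on $f$ alone under which the answer is negative, in any dimension, for all hyperbolic regimes and all non-discrete piecewise analytic outputs at once (Theorem 1). We verify the condition for almost every parameter of (2) and of the Hénon map (Theorem 2). For polynomial outputs of (2), again at almost every parameter, we remove hyperbolicity and obtain a deadbeat observer (Theorem 3).

The main step shows that two regimes with the same non-discrete output differ only by a time shift. We construct periodic trajectories *inside the smallest analytic manifold containing the pair*, and there the common output forces a common multiplier. The construction adapts Katok's closing argument [12]. Deducing reconstruction from the time-shift property is the classical argument of minimal self-joinings [11].

Section II states the results. Section III proves Theorem 1, Section IV treats the Rössler oscillator, and Section V concludes.

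*Notation:* $f^k$ is the $k$th iterate and $Df$ is the Jacobian. A *cycle* is a periodic orbit. If $f^k(p)=p$, the eigenvalues of $Df^k(p)$ are called *multipliers*. A tuple of numbers is *generic* if it is algebraically independent over $\mathbb Q$. Lebesgue-almost every real or complex tuple is generic.

## II. Problem Formulation and Main Results

**Definition 1.** A *regime* is a stationary ergodic process $(x[k])_{k\in\mathbb Z}$ with $x[k+1]=f(x[k])$, taking values in a compact subset of $U$ on which $\det Df\ne0$. It is *hyperbolic* if none of its Lyapunov exponents is zero.

Neither uniform hyperbolicity nor injectivity of $f$ is required.

**Definition 2.** Fix a regime and a Borel output $h$, possibly vector valued, and put $y[k]:=h(x[k])$. The output is

- *discrete* if $y[0]$ lies almost surely in some countable set;
- *analog* if it is not discrete and is analytic on an open set that contains $x[0]$ almost surely;
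- *sufficient* if $x[0]$ is almost surely a Borel function of $(y[k])_{k\in\mathbb Z}$.

The open set may have infinitely many components. Thus an analog output may involve saturation, switching, or reduction modulo one, provided that the break points have probability zero.

**Assumption 1 (separated multipliers).** For every $k\ge1$ and any two fixed points $p,q$ of $f^k$ on different cycles, $Df^k(p)$ and $Df^k(q)$ have no common eigenvalue.

**Theorem 1.** *Let Assumption 1 hold, and let $x$ be a hyperbolic regime.*

1) *Every analog output is sufficient.*

2) *Let $h$ be an analog output of $x$, and $h'$ an analog output of a hyperbolic regime $x'$. If the two output processes have the same law, then $x$ and $x'$ have the same law, and $h(x[0])=h'(x[j])$ a.s. for some $j\in\mathbb Z$.*

3) *Suppose that $f(U)\subseteq U$ and that $h$ is analytic on $U$. Then either $y$ is almost surely periodic, or the causal estimate $\hat x[k]:=\mathbb E\big[x[k]\,\big|\,y[0],\dots,y[k]\big]$ satisfies*
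$$\lim_{k\to\infty}\mathbb E\|\hat x[k]-x[k]\|^2=0.$$

Under these hypotheses, the scheme of [1] cannot contain even one analog output. Part 2) adds that keeping the output map secret does not help. A typical output record determines its own law, and that law determines the output map up to a delay.

**Theorem 2.** *Assumption 1 holds*

1) *for (2), whenever $(a,b,c,\alpha)$ is generic;*

2) *for the Hénon map $f(x)=(1-ax_1^2+x_2,\;bx_1)$, whenever $(a,b)$ is generic;*

3) *almost surely for $f(x)=f_0(x)+\delta\sum_\nu\xi_\nu x^\nu/\nu!$, where $f_0$ is any analytic map, $\delta>0$, $\nu$ ranges over all multi-indices, and the $\xi_\nu$ are independent and uniform on $[-1,1]^n$.*

For a set of parameters of positive measure, the Hénon map has an ergodic hyperbolic SRB measure on its strange attractor [14]. Theorem 1 applies to almost all of these attractors. For (2), the next result requires no information about the attractor.

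**Theorem 3.** *Let $f$ be given by (2) with $(a,b,c,\alpha)$ generic. For every nonconstant polynomial $h$, there are $m\ge1$ and a rational map $\psi$ such that*
$$x[k+m]=\psi\big(y[k],\dots,y[k+m-1]\big),\qquad k\ge0,$$
*for Lebesgue-almost every $x[0]\in\mathbb R^3$.*

Discrete outputs behave in the opposite way.

**Proposition 1.** *Let $x$ be a regime of positive entropy, with $f$ injective on its support. Let $\mathcal A$ be a family of nonempty subsets of $\mathcal N$ that is closed under taking supersets. Then there are finite-valued Borel outputs $h_1,\dots,h_N$ such that $(h_i)_{i\in I}$ is sufficient if and only if $I\in\mathcal A$.*

Theorem 2 is proved in Appendix II. Proposition 1 follows quickly from known theorems, as shown in Appendix III.

## III. Proof of Theorem 1

We repeatedly use the following fact.

**(P)** If a stationary ergodic process is periodic from time $0$ on with positive probability, then it is almost surely periodic and takes values in a deterministic finite set.

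Indeed, the event of being $j$-periodic from time $0$ on is invariant up to a null set, and on this event the set of values is also invariant.

All three parts of the theorem follow from the next statement.

**Proposition 2.** *Let Assumption 1 hold. Let $x,x'$ be hyperbolic regimes such that $z:=(x,x')$ is stationary and ergodic. Let $h,h'$ be analog outputs of $x,x'$ with $h(x[0])=h'(x'[0])$ a.s. Then there is $j\in\mathbb Z$ such that $x'[k]=x[k+j]$ for all $k$, a.s.*

Put $F:=f\times f$, and let $S$ be the support of the law of $z[0]$. Then $S$ is compact, $F(S)\subseteq S$, $DF$ is invertible on $S$, and $z$ is a hyperbolic regime of $F$.

### A. Pair Dynamics: The Analytic Hull

For $w\in S$, let $d(w)$ be the least dimension of an analytic submanifold that contains a neighborhood of $w$ in $S$.

**Lemma 1.** *There is an integer $d$ such that $S_0:=\{w\in S:d(w)=d\}$ is open in $S$ and has probability one. For $w\in S_0$, let $V_w$ be the germ at $w$ of a manifold attaining $d(w)$. Then:*

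1) *An analytic function on $V_w$ that vanishes on $S$ near $w$ vanishes identically.*

2) *The germ $V_w$ is unique, and $F^k(V_w)=V_{F^k(w)}$ whenever $F^k(w)\in S_0$.*

*Proof.* The function $d(\cdot)$ is upper semicontinuous. Pulling manifolds back by $F$ gives $d(w)\le d(F(w))$. By stationarity and ergodicity, $d(z[0])$ is almost surely a constant $d$. The set $\{d(w)<d\}$ is open in $S$ and null, so it is empty. Hence $S_0$ is open in $S$.

Let $g$ be analytic on $V_w$ and vanish on $S$ near $w$. Its differential vanishes at those points of $S$, since otherwise $\{g=0\}$ would locally be a manifold of dimension $d-1$ containing $S$. Apply this repeatedly to the partial derivatives of $g$ in coordinates on $V_w$. The Taylor series of $g$ at $w$ is zero, which proves 1).

The local preimage of $V_{F^k(w)}$ under $F^k$ has dimension $d$ and contains $S$ near $w$. By 1), its defining functions vanish on $V_w$, so the two germs coincide. The case $k=0$ gives uniqueness. ∎

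The next lemma joins long pieces of one trajectory in any order without leaving the hull. A *word* is a sequence $(i_l)_{l\in\mathbb Z}$ of positive integers, which are called *letters*.

**Lemma 2.** *For almost every realization of $z$ and every representative $V$ of $V_{z[0]}$, there are integer intervals $I_i=[-m_i,m_i']$, with $m_i,m_i'\ge1$ tending to infinity, such that each word determines $F$-orbit segments $(w_l[t])_{t\in I_{i_l}}$, $l\in\mathbb Z$, with the following properties.*

1) *The last point of $w_l$ is the first point of $w_{l+1}$. These junction points lie in $V$. The iterate of $F$ along a segment maps a neighborhood in $V$ of its first point into $V$.*

2) *Shifting the word shifts the segments. For fixed $i_0$, the segments $w_0$ of two words that agree for $|l|\le M$ differ by an amount that tends to zero as $M\to\infty$, uniformly in the words.*

3) *For fixed $t$, $w_0[t]\to z[t]$ as $i_0\to\infty$, uniformly in the other letters.*

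*Proof.* See Appendix I. ∎

Each word thus gives a two-sided trajectory of $F$. We say that it is *centered* at a segment if its time index extends the index of that segment.

### B. Pair Dynamics: Periodic Trajectories

Write $g(u,u'):=h(u)$ and $g'(u,u'):=h'(u')$. By continuity and Lemma 1, $g=g'$ on $V_w$ for almost every $w$.

With positive probability, $Dg$ does not vanish on the tangent space of $V_{z[0]}$ at $z[0]$. Otherwise, by continuity, the partial derivatives of $g|_{V_w}$ would vanish on $S$ near almost every $w$. Lemma 1 would make $g$ constant on a neighborhood of $w$ in $S$. Countably many such neighborhoods cover a set of probability one, so $h$ would be discrete.

Fix a realization with this nonvanishing property for which Lemma 2 holds. By (P), we may also assume that neither $x[0]$ nor $x'[0]$ is a periodic point. Choose $V$ so small that $g=g'$ on $V$ and $Dg$ is nonzero on every tangent space of $V$.

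**Claim.** *For every periodic word, the two components of its trajectory lie on the same cycle of $f$.*

Let $(p,q)\in V$ be a junction point, and let $k$ be the duration of one period of the word. Then $F^k(p,q)=(p,q)$, and $DF^k(p,q)$ preserves $T_{(p,q)}V$. Put $A:=Df^k(p)$ and $A':=Df^k(q)$. Choose $(v,v')\in T_{(p,q)}V$ with $Dh(p)v\neq0$. Since $g=g'$ on $V$,

$$Dh(p)A^lv=Dh'(q)A'^{\,l}v',\qquad l\ge0.\tag{3}$$

This nonzero sequence satisfies the linear recurrences given by the characteristic polynomials of both $A$ and $A'$. These polynomials are therefore not coprime, and Assumption 1 proves the claim.

**Remark 1.** This is the only use of Assumption 1. If $f,h,h'$ are holomorphic on $\mathbb C^n=\mathbb R^{2n}$, all maps in (3) are complex linear. It is then enough that the complex Jacobians satisfy Assumption 1.

### C. Pair Dynamics: A Common Delay

The claim provides a delay for each periodic word. We now extract a single delay for the original pair.

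Let $\Gamma$ be the cycle that carries both components for the word $\cdots111\cdots$. Choose $\delta>0$ smaller than the distances of $x[0]$ and $x'[0]$ from $\Gamma$. Call a time *remote* for a component if that component is then farther than $\delta$ from $\Gamma$. By 3) of Lemma 2, there is a letter $\mathsf b$ such that time $0$ is remote for both components of every trajectory centered at a segment with letter $\mathsf b$.

Fix any letter $\mathsf c$. Let $(p_M,q_M)$ be the trajectory of the periodic word with block $\mathsf b\,1^M\,\mathsf c\,1^{2M}$, centered at $\mathsf b$. With $L:=m_1+m_1'$, the block lasts $k_M=3ML+O(1)$ steps, where $O(1)$ is bounded independently of $M$. By 2) of Lemma 2, every remote time of either component is congruent modulo $k_M$ to

$$O(1)\qquad\text{or}\qquad ML+O(1).\tag{4}$$

By the claim, $q_M[t]=p_M[t+j_M]$ for some $j_M$. Since $0$ is remote for both components, $j_M$ is remote for $p_M$ and $-j_M$ is remote for $q_M$. Now $-ML\equiv2ML+O(1)$. For large $M$, both $j_M$ and $-j_M$ can therefore satisfy (4) only if $j_M\equiv O(1)$. Along a subsequence, we may take $j_M$ equal to a constant $j$.

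For a letter $i$, let $(p^i,q^i)$ be the trajectory of $\cdots11\,i\,11\cdots$, centered at $i$. Let $M\to\infty$, centering once at $\mathsf b$ and once at $\mathsf c$. This gives

$$q^{\mathsf b}[t]=p^{\mathsf b}[t+j],\qquad q^{\mathsf c}[t]=p^{\mathsf c}[t+j],\qquad t\in\mathbb Z .$$

The sequence $p^{\mathsf b}$ is not periodic, because it approaches $\Gamma$ while $p^{\mathsf b}[0]\notin\Gamma$. Hence the first identity determines $j$, which is therefore independent of $\mathsf c$. Letting $\mathsf c\to\infty$ in the second identity yields $x'[t]=x[t+j]$ for all $t$.

For some $j$ this invariant event has positive probability, and by ergodicity it has probability one. Proposition 2 is proved. ∎

### D. Reconstruction

*Part 1).* Draw $x'$ as a conditionally independent copy of $x$ given $(y[k])_{k\in\mathbb Z}$. The pair is stationary and has equal outputs. Since $x$ is ergodic, in almost every ergodic component of the pair both marginals equal the law of $x$.

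In each such component, Proposition 2 gives $x'[k]=x[k+j]$, and hence $y[k]=y[k+j]$. By (P), $j=0$. Thus two conditionally independent copies of $x$ coincide almost surely. The conditional law of $x$ given $y$ is therefore a point mass.

*Part 2).* Couple $x$ and $x'$ conditionally independently over their common output process. Apply Proposition 2 to a typical ergodic component.

*Part 3).* Let $K$ be the compact set of the regime. The ring of germs of analytic functions on a closed cube is Noetherian [15]. Cover $K\times K$ by finitely many closed cubes in $U\times U$, and consider the ideals generated by the components of $h(f^k(u))-h(f^k(u'))$, $k\ge0$. We obtain $m$ such that, on $K$, the first $m$ output values determine all later ones.

If $h$ is discrete, the law of $(y[k])_{k\ge0}$ therefore has an atom. By Poincaré recurrence this atom is a periodic sequence, so $y$ is periodic by (P). This implication uses neither Assumption 1 nor hyperbolicity.

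If $h$ is not discrete, it is analog. By part 1) and the choice of $m$, $x[0]$ is a function of $(y[k])_{k\le0}$. Martingale convergence gives $\mathbb E[x[0]\mid y[-k],\dots,y[0]]\to x[0]$ in mean square, and stationarity completes the proof. ∎

### E. Comparison with [1]

Theorem 1 does not conflict with the linear theory of [1]. Consider a rotation of $\mathbb R^2\times\mathbb R^2$ by two angles that are rationally independent together with $\pi$. Its only cycle is the origin, so Assumption 1 holds. On an invariant two-torus, the two planar components are analog outputs, and neither is sufficient. Here all exponents are zero, so hyperbolicity cannot be omitted.

Assumption 1 cannot be omitted either, as two uncoupled, independent copies of a mixing chaotic oscillator show. By 3) of Theorem 2, however, almost every small analytic perturbation of that pair admits no insufficient analog output in any hyperbolic regime, even if the outputs are redesigned afterwards.

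## IV. The Forward-Euler Rössler Oscillator

We prove Theorem 3. From now on, states, parameters and outputs are complex. Any generic tuple can be carried to any other of the same length by a field automorphism of $\mathbb C$. An algebraic statement about (2) that holds for one generic parameter therefore holds for all of them.

Set $(X,Y,Z):=\alpha(x_1,ax_2,ax_3)$, $\varepsilon:=1/\alpha$, $\beta:=a\alpha^2b$ and $\gamma:=1-\alpha c$. Then (2) becomes

$$X^+=X-\frac{Y+Z}{\varepsilon a},\qquad Y^+=Y+\frac{a(X+Y)}{\varepsilon},\qquad Z^+=Z(\gamma+X)+\beta,\tag{5}$$

and $(a,\beta,\gamma,\varepsilon)$ is generic exactly when $(a,b,c,\alpha)$ is.

**Lemma 3.** *Let the parameters be generic, and let $p,q\in\mathbb C^3$ be fixed points of $f^k$ on different cycles. Their six multipliers are nonzero and multiplicatively independent: if $\prod_i\lambda_i(p)^{u_i}=\prod_i\lambda_i(q)^{v_i}$ with $u,v\in\mathbb Z^3$, then $u=v=0$.*

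*Proof.* See Appendix II. ∎

### A. An Expanding Model

Choose a generic $(a,\beta,\gamma,\varepsilon)$ close to $(5/2,-100,0,0)$, and use the maximum norm. Given $w^+=(X^+,Y^+,Z^+)$, the first two equations of (5) express $(X,Y)$ linearly in $(Z,w^+)$, as $(Z,-Z)$ plus terms with coefficients $O(\varepsilon)$. The third equation then reads

$$(1+O(\varepsilon))Z^2+\big(\gamma+O(|\varepsilon|\,\|w^+\|)\big)Z=Z^+-\beta .$$

Thus $f$ is a finite map of degree two, and a polynomial involution $\iota$ exchanges the two preimages of each point.

On $\mathcal D:=\{\|w^+\|\le20\}$, the two inverse branches are $C^1$-close to $\pm\sqrt{Z^++100}\,(1,-1,1)$. They are contractions of $\mathcal D$ into itself with disjoint images. Outside $\mathcal D$, both preimages have norm at most $0.6\|w^+\|$. Consequently, $K:=\bigcap_l f^{-l}(\mathcal D)$ has the following properties:

- $f^{-1}(K)=K$, and $f|_K$ is expanding and conjugate to the one-sided shift on two symbols;
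- all periodic points lie in $K$ and are dense in it;
- $f^{-l}(w)\to K$ in the Hausdorff metric, for every $w\in\mathbb C^3$.

**Lemma 4.** *No nonzero polynomial vanishes on $K$.*

*Proof.* Let $\mathcal Z$ be the Zariski closure of $K$. Then $f(\mathcal Z)=\mathcal Z=\iota(\mathcal Z)$, so $f^{-1}(\mathcal Z)=\mathcal Z$. Let $p$ be a fixed point. Its iterated preimages are dense in $K$, so one of them is a smooth point of $\mathcal Z$ of maximal dimension. Since $f$ is locally invertible on $K$, the same holds for $p$. Thus $T_p\mathcal Z$ is a nonzero $Df(p)$-invariant subspace of dimension $\dim\mathcal Z$.

As the closure of all periodic points, $\mathcal Z$ is preserved by every automorphism of $\mathbb C$ that fixes the parameters. Hence the characteristic polynomial of $Df(p)|_{T_p\mathcal Z}$ has its coefficients in the field $\mathbb F$ generated by the parameters and the coordinates of $p$.

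In the coordinates of (2), $p=(a\zeta,-\zeta,\zeta)$ with $b=\zeta(c-a\zeta)$. Put $e:=a\zeta-c$. Then $\mathbb F=\mathbb Q(\alpha,a,e,\zeta)$, with algebraically independent generators. The characteristic polynomial of $(Df(p)-I)/\alpha$ is

$$(t-e)(t^2-at+1)+\zeta(t-a).$$

It has degree one in $\zeta$ with coprime coefficients, so it is irreducible over $\mathbb F$ by Gauss's lemma. Therefore $\dim\mathcal Z=3$. ∎

### B. Local Observability

Let $h$ be a nonconstant polynomial. Let $r\ge1$ be the dimension of the span of the forms $\mathrm d(h\circ f^i)$, $i\ge0$, over the field of rational functions. We show that $r=3$.

Suppose that $r<3$. The $r$th exterior power of this span is generated by a form $\Omega$ with coprime polynomial coefficients. The span is invariant under pullback, so $f^*\Omega=\phi\,\Omega$ for a nonzero rational function $\phi$. By coprimality, $\phi$ is a polynomial.

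The zeros of $\phi$ lie in $\{\det Df=0\}\cup f^{-1}\{\Omega=0\}$, and the second set has codimension at least two. Since $\det Df$ is a polynomial of degree one, $\phi=c_0(\det Df)^\nu$ for some constant $c_0\ne0$ and integer $\nu\ge0$.

Let $f^k(p)=p$ and $\Omega(p)\ne0$. Then $c_0^k(\det Df^k(p))^\nu$ is an eigenvalue of the $r$th exterior power of $Df^k(p)$, that is, a product of $r$ of the three multipliers. Since $0<r<3$, this gives $c_0^k=\prod_i\lambda_i(p)^{u_i}$ with $u\neq0$. By Lemma 4, such points exist on two different cycles. Taking a common period $k$ contradicts Lemma 3.

### C. Global Observability

Put $H:=(h,h\circ f,\dots,h\circ f^{m-1})$ and $R:=\{(w,w'):H(w)=H(w')\}$. For large $m$, the Hilbert basis theorem gives $F(R)\subseteq R$, and by Section IV-B the general fiber of $H$ is finite.

Let $\mathcal V$ be the finite set of irreducible components of $R$ whose first projection is Zariski dense in $\mathbb C^3$. Each has dimension three. Since $F$ is a finite map, it sends each member of $\mathcal V$ onto a member of $\mathcal V$. Let $W$ be the union of the members in one periodic orbit of this action. We show that $W$ is the diagonal $\Delta$.

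Write $W_w:=\{w':(w,w')\in W\}$. By avoiding countably many proper subvarieties, choose $w$ such that $W_w$ is finite and the fiber over every iterated preimage of $w$ is nonempty. Given $u\in K$, take $w_l\in f^{-l}(w)$ with $w_l\to u$, and take $w_l'\in W_{w_l}$. Then $f^l(w_l')$ lies in the finite set $W_w$, so $\operatorname{dist}(w_l',K)\to0$. Hence the compact invariant set $W\cap(K\times K)$ projects onto $K$.

Lift the uniform Bernoulli measure on $K$ to an ergodic invariant measure on this set, and pass to the two-sided stationary process $(x,x')$. Both components are hyperbolic regimes, because $f|_K$ is expanding, and they have the same output. This output is not periodic, since $h(K)$ would otherwise be finite by (P), contrary to Lemma 4. It is therefore analog, by the argument for part 3) in Section III-D.

Proposition 2 applies by Lemma 3 and Remark 1. Its delay is zero because the output is not periodic. Thus $W$ contains the diagonal of $K\times K$, and hence contains $\Delta$ by Lemma 4. Since $F(\Delta)=\Delta$, we conclude that $W=\Delta$.

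It follows that a sufficiently high iterate of $F$ maps every member of $\mathcal V$ onto $\Delta$. Increasing $m$ does not change $R$, so we may assume that $F^m$ does this. Then $f^m$ is constant on the general fiber of $H$. In characteristic zero, this means that $f^m=\psi\circ H$ for a rational map $\psi$.

The conclusion transfers to every generic parameter. For real data, replace $\psi$ by its real part. The initial states for which a denominator vanishes at some time form a countable union of proper algebraic sets. This proves Theorem 3. ∎

## V. Conclusion

For an analytic oscillator with separated multipliers, every analog output reveals the state in every hyperbolic regime. For almost every forward-Euler Rössler oscillator, every nonconstant polynomial output reveals almost every trajectory in finitely many steps. In these cases the cooperative scheme that motivates [1] cannot be built from such outputs, although finite-valued measurable outputs can realize it in invertible regimes of positive entropy.

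The results give no bound on the window length, computational cost or noise sensitivity of the reconstruction, and they do not cover specific rational parameter values. Such bounds remain open, as do extensions to flows and to merely smooth outputs in SRB regimes.

## Appendix I. Proof of Lemma 2

Put $A_t:=DF(z[t])$, and let $A_{t,\tau}$ be the associated transition matrix from time $\tau$ to time $t$. We use the standard Lyapunov norms [13]. There is $\vartheta\in(0,1)$ such that almost every realization has an invariant splitting $E_t^u\oplus E_t^s$, norms $|v|_t=\max\{|v^u|_t,|v^s|_t\}$, and numbers $\ell_t\ge1$, all stationary, with

$$\|v\|\le|v|_t\le\ell_t\|v\|,\qquad \ell_{t\pm1}\le\ell_t/\vartheta .$$

In these norms, $A_t$ contracts $E^s_t$ and $A_t^{-1}$ contracts $E^u_{t+1}$, each by the factor $\vartheta^2$. Either subspace may be trivial.

By Lemma 1, the tangent spaces of the germs $V_{z[t]}$ form a measurable invariant subbundle. Oseledets' theorem, applied to this subbundle, gives

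$$T:=T_{z[0]}V=(T\cap E_0^u)\oplus(T\cap E_0^s).\tag{6}$$

*Step 1: A boundary value problem.* Let $I=[t_0,t_1]$ satisfy $\ell_{t_0},\ell_{t_1}\le\ell:=\ell_0+1$. Put $N_t(v):=F(z[t]+v)-z[t+1]-A_tv$, so that $\|DN_t(v)\|\le C\|v\|$ for small $v$. The sequence $w[t]=z[t]+v_t$ is an orbit segment with $v^u_{t_1}=u$ and $v^s_{t_0}=s$ if and only if

$$\begin{aligned}v_t^s&=A_{t,t_0}s+\sum_{\tau=t_0}^{t-1}A_{t,\tau+1}N_\tau(v_\tau)^s,\\ v_t^u&=A_{t,t_1}u-\sum_{\tau=t}^{t_1-1}A_{t,\tau+1}N_\tau(v_\tau)^u.\end{aligned}\tag{7}$$

Let $\omega_t:=\vartheta^{\min\{t-t_0,\,t_1-t\}}$ and $\|v\|_*:=\max_t|v_t|_t/\omega_t$. Then $\ell_t\omega_t\le\ell$ and $\omega_\tau\le\vartheta^{-|t-\tau|}\omega_t$. On the ball $\|v\|_*\le\rho$, the sums in (7) therefore have Lipschitz constant at most $C\ell\rho\,\vartheta^{-2}/(1-\vartheta)$. The boundary terms have norm at most $\max\{|u|_{t_1},|s|_{t_0}\}$.

For small $\rho$, independent of $I$, and data of norm at most $\rho/2$, equation (7) thus has a unique solution in this ball. The solution is analytic in $(u,s)$ by the implicit function theorem, and

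$$\|w[t]-z[t]\|\le\rho\,\omega_t.\tag{8}$$

Moreover, the derivative of $(v^u_{t_0},v^s_{t_1})$ with respect to $(u,s)$ has norm at most $\vartheta^{2(t_1-t_0)}+O(\rho)$.

*Step 2: A common chart.* Choose an analytic chart $\varphi=(\varphi^u,\varphi^s)$ with values in $E_0^u\oplus E_0^s$, such that $\varphi(z[0])=0$, $D\varphi(z[0])$ is the identity, and $V$ corresponds locally to $T$. Let $Q:=\{|v|_0\le r\}$.

By Poincaré recurrence, the point $z[t]$, the splitting and $\ell_t$ jointly return arbitrarily close to their values at time $0$, in both time directions. Take $t_0<0<t_1$ to be such return times, and identify $E^u_{t_1}\times E^s_{t_0}$ with $E_0^u\times E_0^s$ by projection. For data in $2Q$, with $\rho=O(r)$, define

$$P_{\rm in}:=\big(\varphi^u(w[t_1]),\varphi^s(w[t_0])\big),\qquad P_{\rm out}:=\big(\varphi^u(w[t_0]),\varphi^s(w[t_1])\big).$$

Fix $r$ small, and then take the returns sufficiently close and far apart in time. By Step 1, in the norm $|\cdot|_0$, the derivatives of $P_{\rm in}-\mathrm{id}$ and of $P_{\rm out}$ are at most $1/10$ on $2Q$, and their values at $0$ are at most $r/10$. Hence $P_{\rm in}$ has an analytic inverse from $Q$ into $2Q$, and

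$$\Psi_I:=P_{\rm out}\circ P_{\rm in}^{-1}:Q\to\tfrac12Q$$

is analytic with Lipschitz constant at most $1/9$. Choose such intervals $I_1,I_2,\dots$ with both endpoints diverging.

*Step 3: Invariance of $T$.* Consider the orbit segments that start in $V$ very near $z[t_0]$. By uniqueness they are among the segments above, and by Lemma 1 they end in $V$. By (6), their values of $P_{\rm in}$ and $P_{\rm out}$ lie in $T$.

Their value of $P_{\rm in}$ is a continuous injective function of the starting point. Since $\dim V=\dim T$, these values fill an open subset of $Q\cap T$. On that subset $\Psi_I$ takes values in $T$. Since $Q\cap T$ is convex, analytic continuation gives

$$\Psi_I(Q\cap T)\subseteq T.$$

Consequently, every segment whose value of $P_{\rm in}$ lies in $T\cap\operatorname{int}Q$ starts and ends in $V$. By the same dimension argument, the starting points of these segments form an open subset of $V$.

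*Step 4: Words.* Write the $l$th junction point as $(u_l,s_l)$ in the chart. The segments of a word join exactly when

$$(u_l,s_{l+1})=\Psi_{I_{i_l}}(u_{l+1},s_l),\qquad l\in\mathbb Z.$$

This is the fixed point equation of a contraction on $(Q\cap T)^{\mathbb Z}$ with the supremum norm. Its unique solution lies in $\frac12Q$, so Step 3 gives 1). Uniqueness gives the shift property. Each equation involves only adjacent junctions, so words that agree for $|l|\le M$ have zeroth junctions within $O(9^{-M})$ of each other. This gives 2). Finally, 3) follows from (8). ∎

## Appendix II. Proofs of Lemma 3 and Theorem 2

We degenerate both oscillators to $Q_\beta(Z):=Z^2+\beta$. Near $\beta=-100$, the $2^k$ fixed points of $Q_\beta^k$ are simple and holomorphic in $\beta$. For such a point $p$, with orbit $Z_0,\dots,Z_{k-1}$, put $\mu_p:=\prod_t2Z_t$ and $\tau_p:=\sum_tZ_t$.

**Lemma 5.** *Let $p,q$ lie on different cycles. Then $\tau_p\not\equiv\tau_q$. If $\mu_p^u\equiv\mu_q^v$ with $u,v\in\mathbb Z$, then $u=v=0$.*

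*Proof.* The curve of pairs $(\beta,Z)$ of a given exact period is irreducible (Bousch's theorem, see [16]). Hence $p$ can be continued analytically to any point of the same exact period, through parameters at which all fixed points of $Q_\beta^k$ are simple. Identities persist under this continuation, and the two cycles stay distinct.

For every period there is a parameter at which $0$ has that exact period, and all other cycles in $\mathbb C$ are then repelling [17]. Continue $p$ to this point. There $\mu_p=0\ne\mu_q$, which forces $u=0$. By symmetry, $v=0$.

Suppose that $\tau_p\equiv\tau_q$, and let the exact periods satisfy $k_p\ge k_q$. The case $k_p=1$ is clearly impossible. As $\beta\to-\infty$, periodic points correspond bijectively to periodic sign sequences, with $Z_t=\pm\sqrt{|\beta|}+O(1)$. Continue $p$ to the cycle with exactly one minus sign per period. The proportion of minus signs for $q$ is then also $1/k_p$. Since $k_q\le k_p$, the two cycles coincide, a contradiction. ∎

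### A. Proof of Lemma 3

Fix $k$ and write $a=\sigma+1/\sigma$. Work in a small polydisc around $(\sigma,\beta,\gamma,\varepsilon)=(2,-100,0,0)$.

On $k$-periodic sequences, let $\nabla$ be the forward difference. The first two equations of (5) determine $Y$ and give $X=GZ$, where

$$G=(1-a\varepsilon\nabla+\varepsilon^2\nabla^2)^{-1}(1-\varepsilon\nabla/a).$$

It remains to solve the $k$ quadratic equations $Z_{t+1}=Z_t(\gamma+(GZ)_t)+\beta$. Since $G$ is close to the identity, there are no solutions at infinity. By Bézout's theorem, the solutions are exactly the holomorphic continuations of the $2^k$ periodic sequences of $Q_\beta$.

Along such a sequence, the Jacobian $J_t$ satisfies

$$\varepsilon J_t=\begin{bmatrix}0&-1/a&-1/a\\a&a&0\\0&0&0\end{bmatrix}+\varepsilon\begin{bmatrix}1&0&0\\0&1&0\\Z_t&0&\gamma+X_t\end{bmatrix}.$$

The first matrix has simple eigenvalues $\sigma,1/\sigma,0$. Label the corresponding multipliers $\lambda_+,\lambda_-,\lambda_0$. Then $\varepsilon^k\lambda_\pm$ are holomorphic and nonzero. The same holds for $\lambda_0$, because

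$$\varepsilon^2\det J_t=(\gamma+X_t)(1+a\varepsilon+\varepsilon^2)+Z_t(1+\varepsilon/a).$$

The right and left eigenvectors for $\sigma$ are $(1,-a\sigma,0)^\top$ and $(1,\sigma/a,-1/(a\sigma))$. At $\gamma=0$, first-order perturbation of the product $J_{k-1}\cdots J_0$ gives

$$\begin{aligned}\varepsilon^k\lambda_\pm(p)&=\sigma^{\pm k}\Big[1+\varepsilon\sigma^{\mp1}\Big(k+\frac{\tau_p}{\sigma^{\pm4}-1}\Big)+O(\varepsilon^2)\Big],\\ \lambda_0(p)&=\mu_p+O(\varepsilon).\end{aligned}\tag{9}$$

The multipliers are nonzero at generic parameters in the polydisc, and hence at all generic parameters.

Suppose that a nontrivial relation holds at one generic parameter. By field automorphisms, it holds at every generic point of the polydisc, for some pair of distinct cycles and some ordering of the multipliers. There are finitely many such choices. One of them holds on a set of positive measure, and hence identically. Write its exponents as $(u_+,u_-,u_0)$ and $(v_+,v_-,v_0)$, and substitute (9).

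Comparing orders in $\varepsilon$ gives $u_++u_-=v_++v_-$. Comparing leading coefficients gives

$$\mu_p^{u_0}\sigma^{k(u_+-u_-)}\equiv\mu_q^{v_0}\sigma^{k(v_+-v_-)}.$$

Since $\mu_p$ and $\mu_q$ do not depend on $\sigma$, we get $u_\pm=v_\pm$. Lemma 5 then gives $u_0=v_0=0$. The next order in $\varepsilon$ yields

$$(u_+-\sigma^6u_-)(\tau_p-\tau_q)\equiv0.$$

By Lemma 5, $u_\pm=0$, so the relation was trivial. ∎

### B. Proof of Theorem 2

*Part 1)* is a special case of Lemma 3.

*Part 2).* With $Z=-ax_1$ and $\beta=-a$, the Hénon map reads $Z_{t+1}=Z_t^2+\beta+bZ_{t-1}$. As above, its $k$-periodic sequences near $(\beta,b)=(-100,0)$ are the continuations of those of $Q_\beta$. All matrices $Df^k$ have determinant $(-b)^k$, so a common eigenvalue implies equal traces. If this occurred at a generic parameter, two distinct cycles would have identically equal traces. At $b=0$ this says $\mu_p\equiv\mu_q$, contradicting Lemma 5.

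*Part 3).* Fix exact periods $k_1,k_2$ and a common multiple $k$. Let $\xi'$ collect the coefficients of degree at most $2(k_1+k_2)$, and freeze the others. Let $\mathcal C$ be the manifold of $k_1+k_2$ distinct points of $U$, arranged in two cyclic lists, and write $p^+$ for the successor of $p$ in its list. By Hermite interpolation, the map

$$(\text{configuration},\xi')\mapsto\big(f(p)-p^+,\;Df(p)\big)_p$$

is a submersion.

A violation of Assumption 1 requires all the differences to vanish, together with the resultant of the two characteristic polynomials. This resultant is a nonzero polynomial in the Jacobians, as one sees by taking $2I$ along one list and $3I$ along the other. The violations thus lie in finitely many manifolds of codimension greater than $\dim\mathcal C$, and their projection to the space of $\xi'$ is null. The set of violating coefficient sequences is $\sigma$-compact, so Fubini's theorem applies. A countable union over $k_1,k_2,k$ completes the proof. ∎

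## Appendix III. Proof of Proposition 1

The regime is an invertible ergodic system with finite positive entropy. By Austin's weak Pinsker theorem [18], it is isomorphic to the product of an ergodic system $\mathsf Y$ and a Bernoulli shift of positive entropy. Bernoulli shifts of equal entropy are isomorphic [19]. We may therefore write the second factor as a product of nontrivial finite-alphabet Bernoulli shifts $\mathsf B_J$, one for each set $J\notin\mathcal A$. Having finite entropy, $\mathsf Y$ has a finite generating partition [20].

We now use the standard replicated secret sharing assignment. Let $h_i$ consist of the current symbol of $\mathsf Y$ and the current symbols of all $\mathsf B_J$ with $i\notin J$.

If $I\in\mathcal A$, then $I$ is nonempty and is contained in no $J\notin\mathcal A$. Its members together observe every factor, so their outputs are sufficient. If $I\notin\mathcal A$, their outputs are independent of the nontrivial factor $\mathsf B_I$, so they are not sufficient. ∎
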